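# No-Cloning Limits on Parallel Black-Box Decoding of Quantum List Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum list code narrows an attack down to $L$ candidate errors, and a tag scrambled by a random unitary singles out the right one. A classical receiver can test all candidates at once. Can a quantum receiver? We show that it cannot when the unitary is Haar random and used as a black box. For every polynomial-size list of $L\ge4$ Pauli errors and a superlogarithmic tag, decoding with negligible error takes $\frac\pi2\sqrt L$ rounds of calls, up to an additive $2$, even with polynomially many calls per round. With $c$ copies of the corrupted word, where $c$ divides $L$ and $c\le L/4$, the answer is $\frac\pi2\sqrt{L/c}$. The black-box assumption is needed: under standard assumptions, a suitably built pseudorandom unitary can be decoded in parallel from its key. Our method also gives quantum time-lock puzzles in the quantum random oracle model with a sharp threshold. For each fixed $\epsilon>0$ and every sufficiently large, polynomially bounded $T$, they open in $T$ rounds and resist $(1-\epsilon)T$ rounds of polynomial width.

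---

A receiver under attack must decode quickly, because its quantum memory decays while it works. The usual remedy for a slow decoder is more hardware. A classical received word can be handed to a thousand processors, each checking one explanation of what went wrong. An unknown quantum state cannot be shared in this way.

The issue arises in quantum list decoding, which tolerates adversarial noise by returning several candidate errors [2,3]. Arvind, Bansal, Koh, Haug and Bharti [1] identify the true candidate with a tag scrambled by a pseudorandom unitary (PRU). The PRU can have polylogarithmic depth. However, their decoder tests and restores the state once per candidate, making up to $2L-1$ consecutive calls to it. Bergamaschi's decoder for keyless tags is also sequential [4]. Must the candidates be tested one after another, and how many rounds are really needed?

Known results do not settle this. Amplitude amplification [5] is a standard tool for decoding [7]. For ordinary search, Zalka showed that $W$ processors need $\Theta(\sqrt{L/W})$ rounds [6], so $L$ processors need only one. Recent lower bounds for decoding Haar-random black holes are stated for the total number of calls [8,9]. Closest in spirit, Ananth and Lin [11] used quantum states to evade the impossibility of classical time-lock puzzles from random oracles [10]. Their puzzles open in $T$ rounds, with security stated against $o(T)$ rounds.

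We determine the number of rounds for the code of Ref. [1], with a Haar-random black-box unitary, up to an additive constant. The role of Zalka's processors is played by copies of the received word. We then show that a receiver who looks inside a suitable PRU can escape the bound. Finally, we use the same argument to raise time-lock security from $o(T)$ to $(1-\epsilon)T$ rounds.

***Tagged list codes.—*** The sender appends $m$ zeros to an $n$-qubit message, applies a unitary $U$, and encodes the result in a stabilizer list code [1]. The receiver measures the syndrome and undoes the stabilizer encoding. Neither step involves $U$. After a Pauli attack, the receiver holds
$$E_jU|\phi,0^m\rangle ,$$
where $E_1,\dots,E_L$ are known Pauli operators and $j$ is unknown. Stabilizer-distinct errors give Paulis that are distinct up to phase. Hence, with $d=2^{n+m}$,
$$\operatorname{tr}E_i^\dagger E_j=d\,\delta_{ij}.\tag{1}$$
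We write $\Pi=I\otimes|0^m\rangle\langle0^m|$ for the tag test. The receiver may hold $c$ copies of the same corrupted word. Throughout, $1\le c\le L/4$.

***Decoders with parallel calls.—*** We count only the rounds in which $U$ is used.

**Definition 1 (Black-box decoder).** A *$(D,W)$-decoder* alternates arbitrary operations independent of $U$ with $D$ rounds of calls. Each round applies $I\oplus U\oplus U^\dagger\oplus\bar U\oplus U^T$ to each of $W\ge1$ slots $\mathbb C^5\otimes\mathbb C^d$. The first factor of a slot is its *label*.

Calls can therefore be chosen in superposition, and the computation between them is unbounded. Our bounds use the function
$$G(a)=\sin^2\min\{a,\pi/2\}.$$

***Protocol.—*** Let $c$ divide $L$, put $\ell=L/c$, and let $D=2t+1$ be odd. Set $\vartheta=\min\{\arcsin\ell^{-1/2},\pi/2D\}$. For a sublist $\mathcal B$ of size $\ell$, define the isometry
$$Jy=\sin\vartheta\sum_{b\in\mathcal B}|b\rangle\otimes E_b^\dagger y+\sqrt{1-\ell\sin^2\vartheta}\;|0\rangle\otimes y$$
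and the projector $\Pi_U=(I-|0\rangle\langle0|)\otimes U\Pi U^\dagger$.

> **Algorithm 1: Amplified unambiguous decoding**
>
> 1. Split the list into $c$ sublists of size $\ell$, one per copy. Run steps 2–4 on all copies in parallel.
> 2. Apply $J$.
> 3. Apply $(2JJ^\dagger-I)(I-2\Pi_U)$ a total of $t$ times, using two calls each time.
> 4. Apply $U^\dagger$. Accept if the index is nonzero and the tag is $0^m$.
> 5. Return the message register of the first accepting copy.

***Correctness of the protocol.—*** As in Theorem 2 of Ref. [1], the error is independent of the key.

**Proposition 1.** *Let $U$ be drawn from an exact $2$-design. For every $j$ and $|\phi\rangle$, Algorithm 1 is a $(D,c)$-decoder with expected fidelity at least*
$$G\big(D\arcsin\sqrt{c/L}\big)-2cD\,2^{-m/2}.$$
*For $c=1$, the message may be entangled with a reference.*

*Proof.* This is amplitude amplification [5] with a nearly exact test. Appendix A gives the details. ∎

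***Optimality of the protocol.—*** The lower bound rests on a form of no-cloning. However many registers the receiver prepares, the expected number holding the uncorrupted state is at most about $c/L$.

**Proposition 2 (Counting corrected copies).** *Let $A$ be an isometry from $(\mathbb C^d)^{\otimes c}$ to $r$ registers $\mathbb C^d$ and a further system. Let $v$ be a uniform unit vector in a fixed hyperplane of $\mathbb C^d$, and let $j$ be uniform and independent of $v$. Put $\zeta=A(E_jv)^{\otimes c}$ and $N_v=\sum_{i=1}^r(vv^\dagger+\bar v\bar v^\dagger)_i$. Then*
$$\big(\mathbb E\langle\zeta,N_v\zeta\rangle\big)^{1/2}\le\sqrt{c/L}+6c\sqrt{r/d}.$$

*Proof.* We combine the symmetric-subspace identity behind optimal cloning [12] with monogamy of entanglement. See Appendix B. ∎

**Theorem 1 (Lower bound on rounds).** *Let $U$ be Haar random, and let $x\in\{0,1\}^n$ and $j\in[L]$ be uniform, all independent. Given $(E_jU|x,0^m\rangle)^{\otimes c}$, every $(D,W)$-decoder outputs $x$ with probability at most*
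$$G\Big(D\arcsin\sqrt{\tfrac{c}{L-c}}\Big)+O\Big(c(D+1)\sqrt{W/2^n}\Big).$$
*The implied constant is absolute. For $c=1$, the same bound holds for the expected entanglement fidelity.*

*Proof.* Appendix C contains the full proof, which has three steps.

1. We run the decoder with a modified oracle, for which the codeword is nearly independent of the message.
2. We average this run over the phase that the oracle gives to the codeword. This produces a reference state that rarely outputs $x$.
3. By Proposition 2, each round increases the angle between the true state and the reference by at most about $\sqrt{c/L}$. ∎

The comparison of two runs through angles comes from search lower bounds [6,13]. The averaging is a continuous relative of Zhandry's Fourier view of random oracles [14]. The new points are that it gives the sharp constant for two-way access to a Haar unitary, and that the width appears only in the error term.

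**Corollary 1 (Round complexity).** *Let $U$ be Haar random, $L,W\le\mathrm{poly}(n)$ and $m=\omega(\log n)$. Suppose $c$ divides $L$ and $c\le W$.*

- *Some decoder with at most $\frac\pi2\sqrt{L/c}+2$ rounds fails with negligible probability.*
- *Every decoder with at most $\frac\pi2\sqrt{L/c}-2$ rounds fails with probability at least $c/L-\mathrm{negl}(n)$.*

*For efficient decoders and efficiently computable lists, the second statement also holds for any PRU secure against the types of calls made.*

*Proof.* For the first statement, apply Proposition 1 with the least odd $D\ge\frac\pi2\sqrt\ell$.

For the second, let $\theta'=\arcsin(\ell-1)^{-1/2}$. Then $\theta'\le\tan\theta'=(\ell-2)^{-1/2}$. Since $\ell\ge4$, this gives $\pi/2\theta'\ge\frac\pi2\sqrt\ell-1$. Hence $D\theta'\le\pi/2-\theta'$ and $G(D\theta')\le1-1/\ell$. Now apply Theorem 1.

The experiment in Theorem 1 needs only $c$ calls besides the decoder's. A violation for a PRU would therefore distinguish it from a Haar unitary. ∎

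The bounds also cover exponentially long lists. Consider a Haar-random code of rate $R$ on $N$ qubits [15], with a uniform Pauli error of weight at most $pN$, where $0<p<3/4$. Put $e=h_2(p)+p\log_23$, with $h_2$ the binary entropy, and assume $e<R<1-e$. Then black-box decoding of one copy takes $2^{eN/2+o(N)}$ rounds at every width up to $2^{(R-e-\epsilon)N}$, for any fixed $\epsilon>0$.

***Opening the black box.—*** A receiver who holds the key may use the structure of $U$. This can remove the delay, because a tag that is checked in the computational basis can be checked many times at once.

**Proposition 3.** *Assume quantum-secure pseudorandom functions and permutations, computable and, for the permutations, invertible in depth $\Delta$. Let $m\le\mathrm{poly}(n)$. There is a PRU on $n+m$ qubits, secure against forward calls and forming an exact $2$-design, with the following property. For every key-independent list and error, a receiver with the key decodes one copy with expected fidelity at least $1-2L2^{-m}$, in depth $O(\Delta+\log(Ln))$ and size $L\,\mathrm{poly}(n)$.*

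*Proof.* We modify the construction of Refs. [17,18] so that its first Clifford does not touch the tag. See Appendix D. ∎

***Time-lock puzzles from list errors.—*** Encoding takes one call while decoding takes many rounds, which is the asymmetry a time-lock puzzle needs. To work with an ordinary random oracle, we replace the scrambled tag by a hash value and the Pauli list by a list of mutually unbiased bases [19].

**Theorem 2 (Sharp time-lock puzzles).** *In the quantum random oracle model there is a time-lock scheme with quantum puzzles such that the following holds. For every fixed $\epsilon>0$ there is $T_0$ such that, for security parameter $n$ and $T_0\le T\le\mathrm{poly}(n)$:*

1. *Generation takes one round of queries and time $\mathrm{poly}(n,\log T)$.*
2. *A solver of size $T\,\mathrm{poly}(n)$ recovers the message in $T$ rounds, except with probability $2^{-\Omega(n)}$.*
3. *An adversary making polynomially many queries, in at most $(1-\epsilon)T$ rounds after receiving the puzzle, has distinguishing advantage $2^{-\Omega_\epsilon(n)}$.*

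*Proof.* For a hash tag, the argument of Theorem 1 limits progress to an angle of about $\sqrt{2/L}$ per round. Ordinary amplification attains only $\sqrt{1/L}$, since it must erase each hash value. We give a solver that attains the limit by keeping the value in a superposition of computed and erased. Parallel repetition then amplifies security. See Appendix E. ∎

The use of quantum puzzles in this model is due to Ananth and Lin [11]. Theorem 2 adds that the honest solver is optimal up to a factor arbitrarily close to one.

***Discussion.—*** For a Haar-random black-box tag, the sequential decoder of Ref. [1] can be accelerated quadratically, and polynomial parallelism gives nothing more. A shallow encoder therefore does not by itself give a shallow decoder. To obtain one, the receiver must use the structure of the tag, as in Proposition 3.

Our lower bounds concern oracle rounds, and they do not bound the circuit depth of any explicit code. Two questions remain. Is there an efficient unitary, with a public description, whose tag provably needs sequential decoding under a standard assumption? And what replaces $L$ for general noise? Some restriction like Eq. (1) is necessary, since a channel that hides the codeword among decoy registers can be searched in parallel.

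## End Matter

***Pseudorandom unitaries.—*** A PRU is an efficiently implementable keyed family that no polynomial-time algorithm can distinguish from a Haar unitary using the allowed calls [16]. Write $P_\pi|w\rangle=|\pi(w)\rangle$ and $F_f|w\rangle=(-1)^{f(w)}|w\rangle$.

**Fact 1** ([18], Secs. 4–5 and Lemma 2.1). For every algorithm making $q$ forward calls, there is a state $\tau$ of $q$ registers, the recorded inputs, with the following property. For a unitary $V$, let $p_V$ be the probability that measuring $V^{\otimes q}\tau V^{\dagger\otimes q}$ gives two equal strings. For uniform $\pi$ and $f$, the algorithm distinguishes $P_\pi F_fV$ from a Haar unitary with advantage $O(q^2/d+\sqrt{p_V})$. Moreover, after the same random Clifford is applied to any $q$ registers of $n$ qubits, their measured values collide with probability at most $q^2/2^n$.

***Time-lock puzzles.—*** A generator maps a delay $T$ and an $n$-bit message to a quantum state, from which a solver recovers the message. All parties query a random function in superposition. The adversary may query it in advance and choose two messages. It then receives one copy of a puzzle for one of them and must guess which. Its computation is unbounded, and it has no oracle-dependent advice.

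**Fact 2** ([20]). Suppose an unbounded prover wins a single-prover quantum interactive protocol, with any fixed number of messages, with probability at most $p$. Then it wins all of $k$ independent parallel executions with probability at most $p^k$.

**Fact 3** ([21]). Suppose two random oracles, jointly distributed with the input, differ at one point only. An algorithm with $D$ rounds of width $W$ distinguishes them with advantage at most $2D\sqrt{Wp}$. Here $p$ is the probability that measuring a uniformly chosen query, in a run with either fixed one of the two oracles, gives that point.

# Appendix

## A. Analysis of the amplified decoder

Let $v=U|\phi,0^m\rangle$. A $2$-design twirls a nonidentity Pauli into the channel $\rho\mapsto(dI-\rho)/(d^2-1)$. Thus, for $b\ne j$,
$$\mathbb E\|\Pi U^\dagger E_b^\dagger E_jv\|^2=\frac{2^nd-1}{d^2-1}\le2^{-m}.\tag{A1}$$
This also holds with a reference system.

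Suppose $j\in\mathcal B$. Write $s=JE_jv=\sin\vartheta\,g+\cos\vartheta\,w$, where $g=|j\rangle\otimes v$ and $w\perp g$. Since $JJ^\dagger g=\sin\vartheta\,s$, the operator $2JJ^\dagger-I$ acts on $\operatorname{span}\{g,w\}$ as the reflection about $s$. Also $\Pi_Ug=g$, and (A1) gives $\mathbb E\|\Pi_Uw\|^2\le2^{-m}$.

On unit vectors of this plane, each iteration differs from a rotation by $2\vartheta$ by at most $2\|\Pi_Uw\|$. The final overlap with $g$ is therefore at least $\sin D\vartheta-D\|\Pi_Uw\|$. So this copy accepts and returns $\phi$ with probability at least $\sin^2D\vartheta-2D2^{-m/2}$.

If $j\notin\mathcal B$, then $\mathbb E\|\Pi_Us\|^2\le2^{-m}$, and the state stays within $2t\|\Pi_Us\|$ of $s$. Such a copy accepts with probability at most $\min\{1,D^22^{-m}\}\le D2^{-m/2}$. A union bound proves Proposition 1. ∎

## B. Counting corrected copies

First let $v$ be uniform on the whole unit sphere. Then $y=E_jv$ is uniform and independent of $j$. Let $\sigma$ be the maximally mixed state on the symmetric subspace of $(\mathbb C^d)^{\otimes c}$. With $F_k$ swapping register $k$ and register $c+1$,
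$$\mathbb E\,(yy^\dagger)^{\otimes(c+1)}=\frac1{d+c}\Big(I+\sum_{k=1}^cF_k\Big)(\sigma\otimes I).$$
Let $|\sqrt\sigma\rangle$ be the canonical purification, with reference registers $R_1,\dots,R_c$. Every operator of the form $\sum_kB_k$, with the same $B$ on each register, commutes with $\sigma$. Hence, for every linear map $\Lambda$,
$$\mathbb E\operatorname{tr}\big[\Lambda(yy^\dagger)(yy^\dagger)^{\otimes c}\big]=\frac{\operatorname{tr}[\Lambda(I)\sigma]+\sum_{k,a,b}\langle\sqrt\sigma|\Lambda(|a\rangle\langle b|)\otimes|a\rangle\langle b|_{R_k}|\sqrt\sigma\rangle}{d+c}.\tag{B1}$$

Put $\chi=(A\otimes I)|\sqrt\sigma\rangle$. Let $\Phi^j_{ik}$ project output register $i$ and $R_k$ onto $d^{-1/2}\sum_aE_j^\dagger|a\rangle\otimes|a\rangle$. For fixed $j$, taking $\Lambda(X)=A^\dagger(E_j^\dagger XE_j)_iA$ gives
$$\mathbb E\langle\zeta,(vv^\dagger)_i\zeta\rangle=\frac{1+d\sum_k\langle\chi,\Phi^j_{ik}\chi\rangle}{d+c}.$$
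For $\bar v\bar v^\dagger=(vv^\dagger)^T$, the operator $d\Phi^j_{ik}$ is replaced by a unitary conjugate of a swap. That expectation is at most $(1+c)/d$.

Fix $k$. By Eq. (1), the projectors $\Phi^j_{ik}$ with the same $i$ are orthogonal. For $i\ne i'$, we have $\|\Phi^j_{ik}\Phi^{j'}_{i'k}\|=1/d$. A sum of projectors has the same norm as the block matrix of their pairwise products. Bounding that matrix by its row sums gives
$$\Big\|\sum_{i,j}\Phi^j_{ik}\Big\|\le1+\frac{rL}d.$$
Summing over $i$ and averaging over $j$, we obtain
$$\mathbb E\langle\zeta,N_v\zeta\rangle\le\frac cL+\frac{2(c+1)r}d\le\Big(\sqrt{c/L}+2c\sqrt{r/d}\Big)^2.$$

Now let $v'$ be the normalized projection of $v$ onto the hyperplane. It is uniform there, and
$$\mathbb E\|v-v'\|^2\le2/d.\tag{B2}$$
The quantity $\langle\zeta,N_v\zeta\rangle^{1/2}$ is the norm of the vector with the $2r$ components $\langle v|_i\zeta$ and $\langle\bar v|_i\zeta$. Each component is $(c+1)$-Lipschitz in $v$. Replacing $v$ by $v'$ therefore adds at most $2(c+1)\sqrt{r/d}\le4c\sqrt{r/d}$ to the root mean square. This proves Proposition 2. ∎

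## C. Proof of the lower bound

### 1. Angles

For nonzero vectors, put $\angle(a,b)=\arccos\big(|\langle a,b\rangle|/\|a\|\|b\|\big)$. This is a metric on rays.

**Lemma 1.** *Let $\psi_0$ be a unit vector and $\psi_{t+1}=V_t\psi_t$, with $V_t$ unitary. Suppose $\eta_0=\psi_0$, $\|\eta_t\|\ge\nu>0$ for all $t$, and $\|V_t\eta_t-\eta_{t+1}\|\le\kappa_t\le\nu$. If $\Gamma$ is a projector with $\|\Gamma\eta_D\|\le\gamma\le\nu$, then*
$$\|\Gamma\psi_D\|^2\le G\Big(\sum_{t<D}\arcsin\frac{\kappa_t}\nu+\arcsin\frac\gamma\nu\Big).$$

*Proof.* We have $\sin\angle(a,b)\le\|a-b\|/\|a\|$. So step $t$ increases $\angle(\psi_t,\eta_t)$ by at most $\arcsin(\kappa_t/\nu)$. Also, $\eta_D$ is within angle $\arcsin(\gamma/\nu)$ of $\ker\Gamma$. The triangle inequality finishes the proof. ∎

### 2. The reference state

Write $x$ also for the vector $|x,0^m\rangle$, and put $v=Ux$. Sample a uniform unit vector $z\perp x$ and a uniform phase $\varphi$. Let $R_z$ exchange $x$ and $z$ and fix their orthogonal complement. Define
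$$Y_0=UR_z,\qquad g_\varphi=e^{i\varphi vv^\dagger},\qquad Y=g_\varphi Y_0 .$$
Since $Y=Ue^{i\varphi xx^\dagger}R_z$, it is Haar random and independent of $(x,j,z,\varphi)$. Also $v=e^{-i\varphi}Yz$. Therefore:

$(\ast)$ *Given $(Y,x,j)$, the vector $v$ is uniform on the unit sphere of $(Yx)^\perp$.*

Purify the decoder and give it the input $(E_jv)^{\otimes c}$. Let $\psi_t$ be its state after $t$ rounds with oracle $U$ and the operation that follows them. Let $\xi_t$ be the corresponding state with oracle $Y$. The reference state is
$$\eta_t=\mathbb E_\varphi\,\xi_t,$$
where $(U,x,j,z)$ is held fixed. All norms and inner products below include the average over all random variables. Clearly $\eta_0=\psi_0$. Put
$$\mu=c/L,\qquad\delta=c\sqrt{W/2^n}.$$

### 3. The effect of one round

To each nonidentity label we attach two orthogonal vectors $(\alpha,\beta)$ and a sign:

| label | $\alpha$ | $\beta$ | sign |
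|---|---|---|---|
| $U$ | $z$ | $x$ | $+$ |
| $U^\dagger$ | $v$ | $Uz=Yx$ | $-$ |
| $\bar U$ | $\bar z$ | $\bar x$ | $-$ |
| $U^T$ | $\bar v$ | $\overline{Yx}$ | $+$ |

Let $N$ count the slots that hold their $\alpha$, and let $M$ be the same count with signs. Let $P$ project onto $N\ge1$. Let $P'$ project onto the states in which some slot holds its $\beta$. These four operators commute. Let $S$ exchange $\alpha$ and $\beta$ in every slot. None of these operators depends on $\varphi$.

Write $\mathcal O(\cdot)$ for one round of calls. Checking each label gives
$$\mathcal O(U)=\mathcal O(Y_0)S,\qquad\mathcal O(Y)=\mathcal O(Y_0)e^{i\varphi M}.$$
Drop the index $t$ and expand $\xi=\sum_ke^{ik\varphi}\xi^{(k)}$, so that $\eta=\xi^{(0)}$. Since $M$ vanishes on $\ker P$,
$$\mathbb E_\varphi\,\mathcal O(Y)\xi=\mathcal O(Y_0)\big[(I-P)\eta+b\big],\qquad b=\sum_kP\,\mathbf 1[M=-k]\,\xi^{(k)}.$$
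The operator $S$ is the identity on the range of $(I-P)(I-P')$, and conjugation by $S$ exchanges $P$ and $P'$. Hence
$$S\eta=(I-P)\eta+a+\big[SP'\eta-(I-P)P'\eta\big],\qquad a=SP(I-P')\eta ,$$
and $Pa=0$. In particular $a\perp b$.

If $N\ge1$ and $M=0$, then $N\ge2$. Thus $P+P\,\mathbf 1[M=0]\le N$, and so
$$\|a\|^2+\|b\|^2\le\|P\xi^{(0)}\|^2+\sum_k\|P\,\mathbf 1[M=-k]\xi^{(k)}\|^2\le\sum_k\langle\xi^{(k)},N\xi^{(k)}\rangle=\langle\xi,N\xi\rangle .$$
Using $\|P'\eta\|\le\|P'\xi\|$, we conclude that
$$\|\mathcal O(U)\eta-\mathbb E_\varphi\mathcal O(Y)\xi\|\le\langle\xi,N\xi\rangle^{1/2}+2\|P'\xi\|.\tag{C1}$$

For the first term, condition on $(Y,x)$. Apply $Y$ to the slots labelled $U$ and $\bar Y$ to those labelled $\bar U$. This unitary does not depend on $(v,j)$, and it maps every $\alpha$ to $v$ or $\bar v$ up to phase. By $(\ast)$ and Proposition 2, the first term is at most $\sqrt\mu+6\delta$.

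For the second term, use $(\ast)$ and (B2) to couple $v$ to a uniform unit vector independent of $(Y,x,j)$. Using that vector in the input changes $\xi$ by at most $c\sqrt{2/d}$. The resulting state is independent of $x$. For fixed $Y$ we have $\sum_xP'\le WI$. Therefore
$$\|P'\xi\|\le\sqrt{W/2^n}+c\sqrt{2/d}\le3\delta .$$
So (C1) is at most $\kappa=\sqrt\mu+12\delta$.

Let $\Gamma$ project the output register onto $x$. The same coupling, with $\sum_x\Gamma=I$, gives $\|\Gamma\eta_D\|\le\|\Gamma\xi_D\|\le3\delta$.

### 4. The norm of the reference

Condition on $x$ and $u=Yx$. Then $Y$ is uniform on $\{Y:Yx=u\}$, and $v$ is independent of $Y$ and uniform in $u^\perp$. The compact group $\mathcal G=\{g:gu=u\}$ acts on these $Y$ by left multiplication, preserves their distribution, and contains every $g_\varphi$.

Let $q=DW$ and $\rho(Y)=(I_d\oplus Y\oplus\bar Y)^{\otimes q}$. Let $\mathcal P$ be the span of the entries of $\rho(Y)$, with the $L^2$ inner product. It consists of all polynomials of degree at most $q$ in the entries of $Y$ and $\bar Y$. It therefore contains the coordinates of $\xi_t$, viewed as functions of $Y$.

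As a representation of $\mathcal G$, the space $\mathcal P$ is a quotient of a direct sum of copies of $\rho$. By complete reducibility, it embeds isometrically and equivariantly in such a sum, namely in
$$(\mathbb C^3\otimes\mathbb C^d)^{\otimes q}\otimes(\text{multiplicity space}).$$
Under this embedding, $\xi_t=A(E_jv)^{\otimes c}$ for an isometry $A$ independent of $(v,j)$. Averaging over $\varphi$ becomes the projector $\mathbb E_\varphi\,\rho(g_\varphi)$.

This projector fixes every state in which no register holds $v$ in its second summand or $\bar v$ in its third. Hence $I-\mathbb E_\varphi\rho(g_\varphi)\le N_v$. Proposition 2 with $r=q$ gives
$$1-\|\eta_t\|^2=\|\xi_t-\eta_t\|^2\le\big(\sqrt\mu+6\delta\sqrt D\big)^2=:1-\nu^2 .$$

### 5. Conclusion

Let $\theta'=\arcsin\sqrt{\mu/(1-\mu)}$. The theorem is trivial unless $(D+1)\delta\le1/100$ and $D\theta'\le\pi/2$, so assume both. As $\mu\le1/4$, we have $\nu\ge0.8$ and $\kappa/\nu\le0.8$. It follows that
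$$\arcsin(\kappa/\nu)\le\theta'+O\big(\delta+\delta\sqrt{\mu D}\big).$$
Since $D\sqrt\mu\le\pi/2$, the total angle in Lemma 1 is at most $D\theta'+O((D+1)\delta)$. The function $G$ is nondecreasing and $1$-Lipschitz, which gives the stated bound.

Finally, the entanglement fidelity is at most the average probability of recovering a basis state. This proves Theorem 1. ∎

## D. A pseudorandom tag with a parallel decoder

Let
$$U=C\,P_\pi F_f\,(C'\otimes I_m),$$
where $\pi$ and $f$ are pseudorandom, and $C$ and $C'$ are uniform Cliffords on $n+m$ and $n$ qubits. The factor $C$ makes $U$ an exact $2$-design.

For security, replace $\pi$ and $f$ by uniform ones and apply Fact 1 with $V=C'\otimes I_m$. Strings that differ in their first $n$ bits are distinct, so $\mathbb E\,p_V\le q^2/2^n$. Multiplying by the independent $C$ preserves pseudorandomness.

The receiver first applies $C^\dagger$. Let $a_b$ be the $X$-part of $C^\dagger E_bC$, and let $\mathcal S=\pi(\{0,1\}^n\times\{0^m\})$. The state is now supported on $\mathcal S\oplus a_j$.

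On a basis string $w$, the receiver computes the least $b$ with $w\oplus a_b\in\mathcal S$. To do so, it fans out $w$, evaluates $\pi^{-1}$ on $L$ strings in parallel, records $b$, and erases the work. It then measures $b$, undoes $C^\dagger E_bC$, and inverts the remaining factors of $U$. Cliffords have logarithmic depth with ancillas [22], so the depth and size are as claimed.

For $w=s\oplus a_j$ with $s\in\mathcal S$, the answer is $j$ unless $s\oplus a_j\oplus a_b\in\mathcal S$ for some $b\ne j$. The string $a_j\oplus a_b$ is the $X$-part of a uniform nonidentity Pauli. So each such event has probability $(2^nd-1)/(d^2-1)\le2^{-m}$ over $C$.

The weight of $s$ in the state does not depend on $C$. The total weight $\omega$ of wrongly answered strings thus has expectation at most $L2^{-m}$. The fidelity is at least $(1-\omega)^2\ge1-2\omega$. This proves Proposition 3. ∎

## E. Sharp time-lock puzzles

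### 1. The basic puzzle

Let $L=\lfloor8(T-9)^2/\pi^2\rfloor$, which is at most $2^n$ for large $n$. Take mutually unbiased bases $B_1,\dots,B_L$ on $n$ qubits, so that $|\langle y|B_a^\dagger B_b|y'\rangle|=2^{-n/2}$ for $a\ne b$. The finite-field construction [19] implements $B_b$, controlled on $b$, in size $\mathrm{poly}(n)$.

Let $H:[L]\times\{0,1\}^n\to\{0,1\}^{3n}$ be random. For uniform $(j,x)$, the basic puzzle is
$$\big(B_j|x\rangle,\ h=H(j,x)\big).$$
The task is to output $(j,x)$.

### 2. The solver

Except with probability $2^{-n}$, the pair $(j,x)$ is the only preimage of $h$. Assume this. Put $\sin\theta=L^{-1/2}$, and now let $Jy=L^{-1/2}\sum_b|b\rangle\otimes B_b^\dagger y$.

Apply $J$ and append a value register in state $|0\rangle$. The result is $\sin\theta\,g+\cos\theta\,w_0$, where $g=|j,x,0\rangle$. One query implements
$$Q|b,y,a\rangle=|b,y,a\oplus H(b,y)\oplus h\rangle .$$
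It fixes $g$ and exchanges $w_0$ with $w_1=Qw_0$, whose value register is nonzero.

Two rounds suffice to apply any unitary on $\operatorname{span}\{w_0,w_1\}$ together with any phase on $g$. Indeed, compute $a'=H(b,y)\oplus h$ into a scratch register. If $a'\ne0$, apply the unitary to $\operatorname{span}\{|0\rangle,|a'\rangle\}$ in the value register, and otherwise apply the phase. Then erase $a'$.

Use this operation to prepare $\sin\theta\,g+\cos\theta\,u$, where $u=(w_1-w_0)/\sqrt2$. Let $R$ act as $2JJ^\dagger-I$ when the value register is zero, and as the identity otherwise. On $\operatorname{span}\{g,w_0,w_1\}$,
$$-Q=2uu^\dagger-I,\qquad R=I-2rr^\dagger,\qquad r=\cos\theta\,g-\sin\theta\,w_0 .$$
Thus $-QR$ is a Grover iteration from $u$ toward $r$ that costs one query. Its angle $\omega$ satisfies $\sin\omega=\langle r,u\rangle=(2L)^{-1/2}$.

Apply it $t=\lfloor\pi/4\omega\rfloor\le T-9$ times. The initial state was within angle $\theta$ of $u$, the image of $u$ is within $\omega$ of $r$, and $r$ is within $\theta$ of $g$. So the state is within $3\theta$ of $g$, and its three coordinates depend only on $L$.

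Two more rounds move the state into $\operatorname{span}\{g,w_0\}$. At most two ordinary Grover iterations with adjusted phases [5] then take it exactly to $g$, since each can remove any angle up to $2\theta$. They cost two rounds each. In total, the solver uses at most $t+8\le T-1$ rounds.

### 3. Hardness of the basic puzzle

Let $q\ge1$ bound the adversary's total number of queries, and put $\mu=(1+q2^{-n/2})/L$. For any set $\mathcal S$ of at most $q$ pairs, the row sums of the Gram matrix give
$$\Big\|\sum_{(b,y)\in\mathcal S}B_b|y\rangle\langle y|B_b^\dagger\Big\|\le L\mu .$$
The elements of a measurement on $n$ qubits have total trace $2^n$, and each pair has prior probability $1/(L2^n)$. Consequently:

$(\ast\ast)$ *If a measurement of $B_j|x\rangle$ outputs at most $q$ pairs, they include $(j,x)$ with probability at most $\mu$.*

Let $H'$ agree with $H$, except that $H'(j,x)=h'$ is a fresh uniform value. Then $H'$, $h$ and $(j,x)$ are independent. Let $\xi$ be the adversary's state on the same puzzle with oracle $H'$. Expand $\xi=\sum_k(-1)^{k\cdot h'}\xi^{(k)}$, and take $\eta=\mathbb E_{h'}\xi=\xi^{(0)}$ as the reference.

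As a function of $H'$, the state $\xi$ involves only Fourier characters supported on at most $q$ inputs. Purifying $H'$ and measuring this support is a measurement as in $(\ast\ast)$. Hence $\|\xi-\eta\|^2\le\mu$, and $\|\eta\|^2\ge1-\mu$.

Write each query in phase form, $|b,y,a\rangle\mapsto(-1)^{a\cdot H(b,y)}|b,y,a\rangle$. Let $M$ be the XOR of the registers $a$ over the slots that query $(j,x)$. Up to a unitary independent of $h'$, the difference $\mathcal O(H)\eta-\mathbb E_{h'}\mathcal O(H')\xi$ equals
$$(-1)^{M\cdot h}\,\mathbf 1[M\ne0]\,\xi^{(0)}-\sum_{k\ne0}\mathbf 1[M=k]\,\xi^{(k)} .$$
The squared norms of these two terms sum to at most $\|\mathbf 1[M\ne0]\xi\|^2$. By $(\ast\ast)$, applied to a measurement of the query slots, this is at most $\mu$. So the difference has norm at most $\sqrt{2\mu}$.

Before the puzzle arrives, the queries are independent of $(j,x)$, and the bound improves to $\sqrt{2q2^{-n}}$. The final answer in the run with $H'$ is correct with probability at most $\mu$, again by $(\ast\ast)$.

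By Lemma 1, an adversary with $D$ rounds after receiving the puzzle succeeds with probability at most
$$G\Big((D+1)\arcsin\sqrt{\tfrac{2\mu}{1-\mu}}\Big)+2^{-\Omega(n)} .$$
As $T,n\to\infty$, the arcsine equals $(1+o(1))\pi/2T$. So for $D\le(1-\epsilon)T$, $T\ge T_0(\epsilon)$ and large $n$, the success probability is at most
$$p=\cos^2(\pi\epsilon/4)<1 .$$

### 4. The full scheme

Split the oracle into independent functions $H_0,H_1,\dots,H_n$. Generate $n$ independent basic puzzles with $H_1,\dots,H_n$. Append the message XORed with
$$H_0(j_1,x_1,\dots,j_n,x_n).$$
Generation takes one round. The solver treats the basic puzzles in parallel and then queries $H_0$, using at most $T$ rounds. Hash collisions and gate synthesis contribute error $2^{-\Omega(n)}$.

The basic game, including the advance queries, is an interactive protocol in which the verifier holds the oracle. By Fact 2, an adversary with the allowed number of rounds solves all $n$ basic puzzles with probability at most $p^n$.

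Now replace the pad by a uniform string independent of $H_0$. This hides the message perfectly, and the real experiment differs from it only in the value of $H_0$ at $(j_1,x_1,\dots,j_n,x_n)$. A prover in the repeated game can simulate the modified experiment and output a measured query to $H_0$. So that query equals this point with probability at most $p^n$. By Fact 3, the distinguishing advantage is at most $\mathrm{poly}(n)\,p^{n/2}=2^{-\Omega_\epsilon(n)}$. This proves Theorem 2. ∎
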